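\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}

\title{Class Imbalance as a Resource for Differential Privacy:\\ Sample Complexity and Critical Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In imbalanced classification, minority examples are scarce and majority examples are plentiful. Differentially private methods usually treat this imbalance as a defect to be corrected. We ask whether it can be put to use: if every record is private and there are $r$ majority examples per minority example, how many minority examples are needed? Under pure differential privacy, we determine the limit for large $r$ for every hypothesis class on a finite domain $\X$. It is governed by a new parameter, the \emph{sampler dimension}, which measures the best averaging sampler whose samples fit inside hypotheses. The limit is reached, up to a constant factor, at $r=O(\log|\X|)$. From that ratio on, a private majority sample is as useful as exact public knowledge of the majority distribution, and no smaller order of $r$ suffices in general. For linear classifiers on $\{0,\dots,N-1\}^d$ at constant accuracy, the answer is $(d+d^2\log N/r)/\eps$ for every $r$, up to a factor $O(\log d)$. Oversampling, SMOTE and undersampling need $\Omega(d^2\log N/\eps)$ minority examples however large $r$ is. Finally, we give classes for which a majority never helps, and classes for which it starts to help only after an arbitrarily long plateau.
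\end{abstract}

\section{Introduction}

A study of a rare disease may have a few hundred cases and millions of controls. Collecting more controls is easy, while collecting more cases may be impossible. The relevant measure of a learning method is then the number $n_1$ of \emph{minority} examples that it needs to be accurate on both classes. Without privacy, this number is governed by the VC dimension, and a large majority sample does not change its order.

With differential privacy (DP), learning can be far more expensive. Linear classifiers on a $d$-dimensional grid of side $N$ can be learned from $O(d)$ examples, but pure DP requires $\Omega(d^2\log N)$ \cite{FX}. On imbalanced data it matters greatly which class has to supply the additional examples.

Rosenblatt, Lut, Turok, Avella-Medina and Cummings \cite{RLTAC} studied private learning as the imbalance ratio $r=n_0/n_1$ varies, where $n_0$ is the size of the majority. They analyzed oversampling, SMOTE, synthetic data and class weights, all of which aim to undo the imbalance. In their Gaussian example, the privacy error grows linearly in $r$ when $n_0$ is fixed. We hold $n_1$ fixed instead. Increasing $r$ then adds records, and each of them has its own privacy budget. This suggests a question:
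\begin{center}
\emph{How much of the cost of privacy can the majority pay, and how large must $r$ be for it to do so?}
\end{center}
There are two difficulties. The minority may live where the majority has almost no mass, so the majority cannot serve as unlabeled data for it. In addition, the majority must itself be protected.

\subsection{Our Contributions}

Let $m_\cH(r)$ be the number of minority examples needed to learn a class $\cH$ under $\eps$-DP, at ratio $r$, to constant excess balanced error. In Section~\ref{sec:lower} we observe that rebalancing discards the majority's privacy budget and so gains nothing from $r$ (Proposition~\ref{prop:rebalance}). We then define the sampler dimension $s(\cH)$ and show that it is a floor which no majority can lower (Theorem~\ref{thm:lower}).

Section~\ref{sec:upper} contains our main result, a learner that reaches this floor while protecting every record (Theorem~\ref{thm:upper}). Together, the two theorems give
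\begin{equation}\label{eq:main}
\frac{s(\cH)-\ln4}{\eps}\;\le\; m_\cH(r)\;\le\; C\,\frac{s(\cH)+1}{\eps}\Big(1+\frac{\ln|\X|}{r}\Big)
\end{equation}
for every class and every $r$, with $C$ an absolute constant. For excess error $\alpha$, they determine the minority sample size needed with a large majority up to a factor $O(\log(1/\alpha))$.

In Section~\ref{sec:examples} we compute the dependence on $r$ in examples (Table~\ref{tab}). Linear classifiers show that the factor $\ln|\X|$ in \eqref{eq:main} is necessary (Theorem~\ref{thm:linear}). Integer lines show that the critical ratio is not bounded by any function of the balanced sample complexity $m_\cH(1)$ (Theorem~\ref{thm:plateau}).

\begin{table}[ht]
\centering
\begin{tabular}{@{}ll@{}}
\toprule
Hypothesis class & $\eps\cdot m_\cH(r)$\\
\midrule
Any class, $r\ge\ln|\X|$ & $\Theta(s(\cH))$, up to an additive constant\\
Linear classifiers on $\{0,\dots,N-1\}^d$ & $d+d^2\log N/r$, up to a factor $O(\log d)$\\
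Lines in $\mathbb F_q^2$ & $\Theta(\log q)$ for every $r$\\
Complements of lines in $\mathbb F_q^2$ & $O(1+\log q/r)$\\
Integer lines on $K$ columns & $\Theta(\log K)$ on a long initial range of $r$, eventually $O(1)$\\
\bottomrule
\end{tabular}
\caption{Minority sample complexity at imbalance ratio $r$ when all records are private.}\label{tab}
\end{table}

\subsection{Related Work}

\textbf{Sample complexity of private learning.} Beimel, Nissim and Stemmer \cite{BNS13} characterized pure private learning by the representation dimension, which settles the case $r=1$. Feldman and Xiao \cite{FX} identified this dimension with one-way communication complexity and proved lower bounds for linear classifiers and for lines over finite fields. Alon, Moran, Schefler and Yehudayoff \cite{AMSY} gave a minimax formulation. The sampler dimension is a one-sided relative of these parameters, in which the distribution of one class is known.

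\textbf{Auxiliary data and privacy.} Public data from the same distribution make every VC class privately learnable \cite{ABM}, and so does smoothness relative to a known measure \cite{BSR}. Beimel, Nissim and Stemmer \cite{BNS15} showed that private \emph{unlabeled} data can absorb the dependence on the domain size. These results need auxiliary information that covers both classes, which a majority sample does not provide.

The closest work is that of Bassily, Moran and Nandi \cite{BMN}, who let all examples of one label be public. They learn linear classifiers in $\mathbb R^d$ from $\tilde O(d^2/\eps)$ examples at constant accuracy. We treat every class on a finite domain and assume no public data. For linear classifiers on a grid, $O(d\log d/\eps)$ minority examples suffice. The geometric input to that bound is the container lemma of Braverman, Kol, Moran and Saxena \cite{BKMS}.

\textbf{Private synthetic data and boosting.} Our learner combines the net mechanism \cite{BLR}, private multiplicative weights \cite{HR,HLM}, and the potential function of RankBoost \cite{FISS}. Its queries depend on the synthetic distribution being fitted, as the tests do in outcome indistinguishability \cite{DKRRY}. Averaging samplers come from the theory of pseudorandomness \cite{BR,Z}.

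\section{Preliminaries}

\paragraph{Imbalanced Learning.}
Let $\X$ be a finite domain with $|\X|\ge2$. We identify a classifier with the set $c\subseteq\X$ on which it predicts the minority label. Let $\cH$ be a class of such sets, with VC dimension $V\ge1$. For a distribution $P$, we write $P(c)$ for the mass of a set and $P(f)$ for the mean of a function. The majority and minority distributions $P_0$ and $P_1$ are arbitrary. The \emph{balanced error}, which is one minus the balanced accuracy, is
\[
\err(c)=\tfrac12\big(1-J(c)\big),\qquad\text{where } J(c)=P_1(c)-P_0(c).
\]
A learner receives independent samples $D_0\sim P_0^{n_0}$ and $D_1\sim P_1^{n_1}$ and outputs any set $\hat c$. It is \emph{$\alpha$-accurate} if, for all $P_0,P_1$, it achieves $\err(\hat c)\le\min_{h\in\cH}\err(h)+\alpha$ with probability at least $3/4$. Throughout, $0<\alpha\le1/8$ and $0<\eps\le1$, and all implied constants are absolute.

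\paragraph{Differential Privacy.}
Two inputs are \emph{neighboring} if they differ in one example, of either class.

\begin{definition}[Differential Privacy \cite{DMNS}]
An algorithm $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\eps\Pr[\mathcal M(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$. It is $\eps$-DP if $\delta=0$.
\end{definition}

For an integer $r\ge1$, we define $m_\cH(r)$ as the least $n_1$ for which there is an $\eps$-DP, $1/8$-accurate learner with $n_0=rn_1$.

Labels can be protected as well, at the price of doubling $\eps$. Given a labeled dataset, keep the first $n_b$ examples of each label $b$, pad with a fixed point if necessary, and shuffle each sample. Replacing one labeled example changes at most one element of each of the two multisets.

We use two standard facts. By \emph{group privacy}, changing $k$ examples changes the output probabilities of an $\eps$-DP algorithm by a factor of at most $e^{k\eps}$. The second fact concerns private selection.

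\begin{theorem}[Exponential Mechanism \cite{MT}]\label{thm:em}
Given $M$ candidates whose scores have sensitivity $\Delta$, there is an $\eps$-DP selection whose score falls short of the maximum by at most $2\Delta\ln M/\eps$ in expectation, and by at most $2\Delta\ln(M/\beta)/\eps$ with probability $1-\beta$.
\end{theorem}

\section{Lower Bounds for Private Imbalanced Learning}\label{sec:lower}

We give two lower bounds. The first concerns the total privacy budget of the sample, and either class can contribute to it. The second concerns the minority alone. Proofs are deferred to Appendix~\ref{app:lower}.

\subsection{Resampling and Reweighting}

The \emph{representation dimension} $R(\cH)$ \cite{BNS13} is the least value of $\ln M$ for which there is a random list of at most $M$ sets with the following property. For every $h\in\cH$ and every distribution on $\X$, with probability at least $3/4$ some member of the list differs from $h$ on mass at most $1/4$.

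\begin{proposition}\label{prop:rebalance}
Suppose that a learner is $1/8$-accurate and that its output probabilities on any two inputs are within a factor $e^\Lambda$. Then $\Lambda\ge R(\cH)-\ln5$. In particular, $m_\cH(r)\ge(R(\cH)-\ln5)/(\eps(r+1))$.
\end{proposition}

An $\eps$-DP learner may have $\Lambda$ as large as $\eps(n_0+n_1)$, but rebalancing uses much less. Under the accounting of \cite[Section 3]{RLTAC}, balancing the classes by oversampling or SMOTE requires running the downstream learner with parameter at most $\eps/r$ on $2rn_1$ rows. Undersampling runs it with parameter $\eps$ on $2n_1$ rows. The exponential mechanism with inverse-frequency class weights charges each majority example only $\eps/r$. In all of these cases $\Lambda\le2\eps n_1$. The minority must therefore supply about $R(\cH)/\eps$ examples, whatever the value of $r$.

\subsection{The Sampler Dimension}

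Fix a distribution $\mu$, which plays the role of the majority. Call a distribution $P$ \emph{rare for $\mu$} if it is supported inside some $h\in\cH$ with $\mu(h)\le1/4$. Say that a set $c\subseteq\X$ \emph{catches} $P$ if $P(c)\ge\mu(c)+1/4$.

\begin{definition}[Sampler Dimension]\label{def:s}
Let $\pi$ range over distributions on the $P$ that are rare for $\mu$, and let $W$ range over distributions on subsets of $\X$. Put
\begin{equation}\label{eq:game}
v(\mu)=\min_\pi\max_{c\subseteq\X}\Pr_{P\sim\pi}[c\text{ catches }P]=\max_W\min_{P\text{ rare}}\Pr_{c\sim W}[c\text{ catches }P],
\end{equation}
with $v(\mu)=1$ if no $P$ is rare. The \emph{sampler dimension} is $s(\cH)=\max_\mu\ln(1/v(\mu))$.
\end{definition}

There are finitely many sets $c$, so only finitely many payoff patterns occur. Hence the extrema are attained and \eqref{eq:game} is the minimax theorem. Each rare $P$ is caught by its own $h$, which gives $s(\cH)\le\ln|\cH|$.

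The first expression in \eqref{eq:game} explains the name. An optimal $\pi$ is a one-sided averaging sampler for $\mu$: for every set $c$, the estimate $P(c)$ exceeds $\mu(c)$ by $1/4$ with probability at most $v(\mu)$. Each of its samples nevertheless fits inside a hypothesis of small measure. Such a minority is easy to classify, but it looks like the majority to any test chosen in advance.

\begin{lemma}\label{lem:vc}
Every class satisfies $V\le32s(\cH)+3$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Every $\eps$-DP, $\alpha$-accurate learner has
\[
n_1\ge\frac{s(\cH)-\ln4}{8\eps\alpha}.
\]
If $\alpha\le1/128$ and $V$ exceeds an absolute constant, then also $n_1=\Omega(V/\alpha^2)$. Both bounds hold for every $n_0$, and even if the learner is told $P_0$.
\end{theorem}

\section{A Pre-processing Method That Uses the Majority}\label{sec:upper}

Our learner spends the majority's budget on producing a short list of classifiers. It spends the minority's budget only on choosing from that list. Full proofs are given in Appendix~\ref{app:upper}.

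\subsection{Warm-up: A Known Majority}

Suppose first that the majority distribution $\mu$ is public. A cover of $\cH$ under $\mu$ is not a good list, because two hypotheses that are close under $\mu$ can disagree on the whole minority. We need a set that contains most of the minority mass of $h$ while having little more majority mass than $h$.

\begin{lemma}\label{lem:boost}
There is an integer $M\ge2$ with $\ln M=O((s(\cH)+1)\ln(1/\alpha))$ such that every $\mu$ has a random list $L(\mu)$ of $M$ sets with the following property. For every $h\in\cH$ and every distribution $P$, with probability at least $0.99$ some $c\in L(\mu)$ satisfies
\begin{equation}\label{eq:contain}
\mu(c)\le\mu(h)+\alpha\qquad\text{and}\qquad P(h\setminus c)\le\alpha.
\end{equation}
\end{lemma}

As a sketch, we guess a hypothesis $g$ that is very close to $h$ under $\mu$. Outside $g$, the set $h$ has so little mass that it stays rare through $O(\log(1/\alpha))$ rounds of boosting. In each round, \eqref{eq:game} supplies a useful set with probability $e^{-s(\cH)}$. The majority weights depend only on the sets already drawn, so the list can be generated without seeing $P$.

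\subsection{A Private Synthetic Majority}

We would like to apply Lemma~\ref{lem:boost} to a private synthetic version $\mu$ of $P_0$. Accuracy on $\cH$ is not enough for this. The sets in $L(\mu)$ need not belong to $\cH$, and they are built from $\mu$. For example, they could contain every point outside its support. We therefore need a distribution that is accurate on the queries that it generates itself. For a list $L$ of functions $f:\X\to[0,1]$, define
\[
\gap(\mu,L)=\max\Big\{0,\ \max_{f\in L}\big(P_0(f)-\mu(f)\big),\ \max_{h\in\cH}\big(\mu(h)-P_0(h)\big)\Big\}.
\]
Algorithm~\ref{alg} makes this quantity small. In it, the \emph{projection} of $\nu$ is the minimizer of $\KL(\cdot\,\|\,\nu)$ over $\cK$, and a hat on a batch denotes its empirical distribution.

\begin{algorithm}[ht]
\caption{Synthetic Majority w/ Self-Generated Queries}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} disjoint majority batches $B_0,\dots,B_T$, where $T=\lceil\ln|\X|/\alpha^2\rceil$, and a list rule $L(\cdot)$.
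\State \textbf{Output:} a distribution and a list.
\State \textbf{Stage 1: Fit the hypotheses}
\State Among empirical distributions $\sigma$ on $O(V/\alpha^2)$ points, select one by the $\eps$-DP exponential mechanism with score $-\max_{h\in\cH}|\sigma(h)-\hat B_0(h)|$.
\State Let $\cK=\{\nu:\nu(h)\le\sigma(h)+\alpha\text{ for all }h\in\cH\}$. Let $\mu_1$ be the projection of the uniform distribution.
\State \textbf{Stage 2: Fit the lists}
\For{$t=1,\dots,T$}
\State Draw $L_t\sim L(\mu_t)$.
\State Select $f_t\in L_t\cup\{0\}$ by the $\eps$-DP exponential mechanism with score $\hat B_t(f)-\mu_t(f)$.
\State Let $\mu_{t+1}$ be the projection of the distribution proportional to $\mu_te^{\alpha f_t}$.
\EndFor
\State \textbf{return} $(\mu_\tau,L_\tau)$ for an independent, uniform $\tau\in\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:synth}
Let $L(\cdot)$ be any rule that assigns to each distribution a random list of at most $M$ functions $\X\to[0,1]$, where $M\ge2$. Algorithm~\ref{alg} is $\eps$-DP. With
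\[
n_0=O\Big(\frac{(V+\ln M)\ln|\X|}{\eps\alpha^4}\Big)
\]
examples, its output $(\mu,L)$ satisfies $\E\,\gap(\mu,L)\le6\alpha$. Given $\mu$, the list $L$ has the law of $L(\mu)$.
\end{lemma}

Two features of the algorithm make the final bounds tight. The class $\cH$ is measured only once, since selecting from it in every round would cost a second factor of $\ln|\X|$. Also, the returned round is random, so its list is a fresh draw. Stopping at a good round would require a union bound over rounds, and $n_1$ would then depend on $|\X|$.

\subsection{The Learner}

We run Algorithm~\ref{alg} with the lists of Lemma~\ref{lem:boost} to obtain $(\mu,L)$. We then select $\hat c\in L$ by the $\eps$-DP exponential mechanism with score
\begin{equation}\label{eq:score}
u(c)=\max_{h\in\cH}\big[\hat P_1(h)-2\hat P_1(h\setminus c)\big]-\mu(c),
\end{equation}
where $\hat P_1$ is the empirical minority distribution. The first term is a conservative estimate of $P_1(c)$. Using it keeps the size of the list out of the $1/\alpha^2$ term below.

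\begin{theorem}\label{thm:upper}
Every class $\cH$ has an $\eps$-DP, $\alpha$-accurate learner with
\[
n_1=O\Big(\frac{(s(\cH)+1)\ln(1/\alpha)}{\eps\alpha}+\frac{V}{\alpha^2}\Big),\qquad
n_0=O\Big(\frac{(s(\cH)+1)\ln|\X|\,\ln(1/\alpha)}{\eps\alpha^4}\Big).
\]
\end{theorem}

Taking $\alpha=1/8$ in Theorems~\ref{thm:lower} and~\ref{thm:upper}, and using Lemma~\ref{lem:vc}, gives \eqref{eq:main}.

The sampler dimension is a parameter for pure privacy. The saturation of the benefit of imbalance also holds under approximate privacy, where we obtain it at a ratio of order $\log^2|\X|/\eps$.

\begin{proposition}\label{prop:approx}
Suppose that for each $\mu$ there is an $(\eps,\delta)$-DP algorithm $\mathcal A_\mu$ on $n_1$ minority examples whose expected excess balanced error is at most $\alpha$ whenever $P_0=\mu$. Then some learner that does not know $P_0$ is $(\eps,\delta)$-DP for both classes and has expected excess error at most $7\alpha$. It uses the same $n_1$ and $n_0=O((V+n_1\ln|\X|)\ln|\X|/(\eps\alpha^4))$.
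\end{proposition}

\section{Examples}\label{sec:examples}

We now show three different ways in which $m_\cH(r)$ can depend on $r$. Omitted proofs are in Appendix~\ref{app:examples}.

\subsection{Linear Classifiers}

The following lemma restates the container bound of \cite{BKMS} in our terms. We include a proof for completeness.

\begin{lemma}\label{lem:half}
Let $D\ge2$ and $\phi:\X\to\mathbb R^D$. If every member of $\cH$ has the form $h_w=\{x:\langle w,\phi(x)\rangle>0\}$, then $s(\cH)=O(D\log D)$.
\end{lemma}

\begin{theorem}\label{thm:linear}
Let $\cH$ be the class of linear classifiers on $\{0,\dots,N-1\}^d$, where $N\ge2$ is a power of two and $d$ exceeds an absolute constant. For every $r\ge1$,
\[
\Omega\Big(\frac d\eps+\frac{d^2\log N}{\eps r}\Big)\le m_\cH(r)\le O(\log d)\cdot\Big(\frac d\eps+\frac{d^2\log N}{\eps r}\Big).
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:main} and Lemma~\ref{lem:half}, with $D=d+1$ and $\ln|\X|=d\ln N$. Since $V=d+1$, Lemma~\ref{lem:vc} and Theorem~\ref{thm:lower} give the first term of the lower bound. Feldman and Xiao \cite{FX} proved that $R(\cH)=\Omega(d^2\log N)$, so Proposition~\ref{prop:rebalance} gives the second.
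\end{proof}

Thus the majority can pay for both the bit precision and the extra factor of $d$ that pure privacy demands. At $r=d\log N$, our learner uses fewer minority examples than the rebalancing methods of Section~\ref{sec:lower} by a factor $\Omega(d\log N/\log d)$. For fixed $d$ and growing $N$, reaching the floor requires $r=\Omega(\log|\X|)$, so the critical ratio in \eqref{eq:main} is optimal.

\subsection{Lines over a Finite Field}

Let $q\ge5$, and let $\cH$ consist of the $q^2$ lines $\{(j,u+jv):j\in\mathbb F_q\}$ in $\mathbb F_q^2$. Take $\mu$ uniform on the plane and $P$ uniform on a random line. The values $u+jv$ are pairwise independent, so $P(c)$ has mean $\mu(c)$ and variance at most $1/(4q)$. Chebyshev's inequality gives $v(\mu)\le4/q$. Hence $m_\cH(r)=\Omega(\log q/\eps)$ for large $q$ and every $r$. The exponential mechanism over $\cH$ matches this at $r=1$, so the majority never helps.

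Now exchange the labels, so that the hypotheses are complements of lines. A rare $P$ avoids some line of $\mu$-mass at least $3/4$. Fix one line $\ell$ of such mass. Any other meets $\ell$ in a point of mass at least $1/2$, and there are at most two such points. Every rare $P$ is therefore caught by the complement of $\ell$ or by the complement of one of these points. So $s\le\ln3$, and $O((1+\log q/r)/\eps)$ minority examples suffice. The cost of privacy thus depends on which label is rare.

\subsection{Integer Lines}

The examples so far are consistent with the formula $\eps\,m_\cH(r)\approx s(\cH)+R(\cH)/r$, under which our two lower bounds would be the whole answer. The next theorem shows that this formula is false.

\begin{theorem}\label{thm:plateau}
For all integers $K\ge8$ and $r_0\ge1$ there is an $N$ with the following property. Let $\X=\{1,\dots,K\}\times\{0,\dots,N\}$, and let $\cH$ consist of the sets $h_{(u,v)}=\{(j,y)\in\X:y=u+jv\}$ for $u,v\in\mathbb Z$. Then
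\[
m_\cH(r)=\Theta(\log K/\eps)\ \text{ for }1\le r\le r_0,\qquad m_\cH(r)=O(1/\eps)\ \text{ for }r\ge\ln|\X|.
\]
\end{theorem}

For the lower bound, we draw the lines from a lattice box whose size and spacing are random. A fixed classifier can exploit only a few of the possible scales. At all other scales the lines behave like a pairwise independent sampler, as they do over $\mathbb F_q$. The majority is of no use until its budget is large enough to identify the scale.

\section{Conclusion}

Under pure differential privacy, the minority must pay for the sampler dimension. A majority that is larger by a factor $O(\log|\X|)$ can pay for everything else, with no public data. Our results are information-theoretic, and the learner is not computationally efficient. For general classes we have not determined $m_\cH(r)$ in the range $1\ll r\ll\log|\X|$, where Theorem~\ref{thm:plateau} shows that a further parameter is needed. It would also be interesting to remove the factor $\log d$ from Theorem~\ref{thm:linear}, and to identify the floor under approximate privacy.

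\appendix

\section{Lower Bounds and Analysis}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:rebalance}]
We follow the argument of \cite{BNS13}. Let $Q$ be the output law on one fixed input. Form a list from $\emptyset$, $\X$, and $\lceil2e^\Lambda\rceil$ independent draws from $Q$. Its size is at most $5e^\Lambda$.

Fix $h\in\cH$ and a distribution $\nu$. If $\nu(h)\in\{0,1\}$, then $\emptyset$ or $\X$ has zero error. Otherwise let $P_1=\nu(\cdot\mid h)$ and $P_0=\nu(\cdot\mid\X\setminus h)$. Then $\err(h)=0$, and $\err(c)\le1/8$ implies $\nu(c\triangle h)\le2\,\err(c)\le1/4$. The learner outputs such a set with probability at least $3/4$, so $Q$ gives these sets mass at least $\frac34e^{-\Lambda}$. The list misses them with probability at most $e^{-3/2}<1/4$. Hence $R(\cH)\le\Lambda+\ln5$. The last claim follows from group privacy with $\Lambda=\eps(r+1)n_1$.
\end{proof}

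\begin{proof}[Proof of Lemma~\ref{lem:vc}]
Let $k=\lfloor V/4\rfloor$, and assume $k\ge1$. Take $\mu$ uniform on a shattered set of size $4k$, and $P$ uniform on a random $k$-element subset. By shattering, $P$ is rare. By Hoeffding's inequality for sampling without replacement, a fixed set catches $P$ with probability at most $e^{-k/8}$. Thus $s(\cH)\ge k/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\mu$ and set $P_0=\mu$. Let $W$ be the output law when the minority sample is also drawn from $\mu$. Let $P$ be rare for $\mu$, with witness $h$, and set $P_1=(1-4\alpha)\mu+4\alpha P$. Then $J(c)=4\alpha(P(c)-\mu(c))$, so $J(h)\ge3\alpha$. An output with excess error at most $\alpha$ has $J(\hat c)\ge\alpha$, and therefore catches $P$.

Couple samples from $P_1^{n_1}$ and $\mu^{n_1}$ so that they differ in at most $Z\sim\mathrm{Binomial}(n_1,4\alpha)$ positions. By Markov's inequality, $Z\le8\alpha n_1$ with probability at least $1/2$. So with probability at least $1/4$, this bound holds and the learner succeeds. Group privacy gives
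\[
\Pr_{c\sim W}[c\text{ catches }P]\ge\tfrac14e^{-8\eps\alpha n_1}.
\]
The law $W$ does not depend on $P$, so $\ln(1/v(\mu))\le8\eps\alpha n_1+\ln4$. This proves the first bound.

The second bound is the usual non-private argument. Let $P_0$ be uniform on $2k$ shattered points $a_1,b_1,\dots,a_k,b_k$, where $k=\lfloor V/2\rfloor$, and let $\gamma=64\alpha\le1/2$. For $\xi\in\{\pm1\}^k$, let $P_1$ give masses $(1+\gamma\xi_i)/(2k)$ and $(1-\gamma\xi_i)/(2k)$ to $a_i$ and $b_i$. Each of these points on which a classifier differs from the optimal one adds $\gamma/(4k)$ to its error. A successful output therefore determines $\xi$ up to Hamming distance $k/16$. Restrict $\xi$ to a code of size $e^{\Omega(k)}$ and minimum distance greater than $k/8$. The KL divergence between any two of the sample laws is $O(n_1\gamma^2)$, so Fano's inequality gives $n_1\gamma^2=\Omega(k)$.
\end{proof}

\section{Pre-processing Method and Analysis}\label{app:upper}

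We use the following standard facts about a class of VC dimension $V$ and the empirical distribution $\hat P$ of $n$ draws from $P$.
\begin{itemize}
\item[(F1)] If $n\ge C(V+\ln(1/\beta))/\alpha^2$, then $\max_h|\hat P(h)-P(h)|\le\alpha$ with probability at least $1-\beta$ \cite{Ta}.
\item[(F2)] Some subclass $G$ of size at most $e(V+1)(2e/\beta)^V$ contains, for each $h$, a set $g$ with $P(h\triangle g)\le\beta$ \cite{Ha}.
\item[(F3)] For a family with growth function $\Pi$, all its members $A$ satisfy $P(A)-\hat P(A)\le\sqrt{\alpha P(A)}$, and hence $P(A)\le2\hat P(A)+\alpha$, except with probability $4\Pi(2n)e^{-\alpha n/4}$ \cite{AS}.
\end{itemize}

\subsection{Warm-up: A Known Majority}

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
Write $s=s(\cH)$. For each distribution $\nu$, let $W_\nu$ attain the maximum in \eqref{eq:game}, and choose it arbitrarily if nothing is rare for $\nu$. Set
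\[
k=\lceil16\ln(2/\alpha^2)\rceil,\qquad\beta=\alpha e^{-k/2}/8,
\]
and let $G$ be a $\beta$-cover of $\cH$ under $\mu$, as in (F2). We draw one set $c$ as follows.
\begin{enumerate}
\item Choose $g\in G$ uniformly. If $\mu(\X\setminus g)\le\alpha/2$, return $\X$. Otherwise let $\nu_1=\mu(\cdot\mid\X\setminus g)$.
\item For $t=1,\dots,k$, draw $c_t\sim W_{\nu_t}$ and let $\nu_{t+1}\propto\nu_t\exp(\one_{c_t}/2)$.
\item Let $F=\sum_t\one_{c_t}$, and let $\theta$ be the least integer with $\nu_1(F\ge\theta)\le\alpha/2$. Return $c=g\cup\{F\ge\theta\}$.
\end{enumerate}
Fix $h$ and $P$. Condition on $\mu(h\triangle g)\le\beta$, which has probability at least $1/|G|$. In every case $\mu(c)\le\mu(g)+\alpha/2\le\mu(h)+\alpha$. The second condition in \eqref{eq:contain} is immediate if step 1 returns $\X$ or if $P(h)=0$, so assume that neither holds.

For the analysis, define $p_1=P(\cdot\mid h)$ and $p_{t+1}\propto p_t\exp(-\one_{c_t}/2)$. Each $p_t$ is supported in $h$, and
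\[
\nu_t(h)\le e^{k/2}\nu_1(h)\le e^{k/2}\cdot2\beta/\alpha=1/4.
\]
Thus $p_t$ is rare for $\nu_t$, whatever sets were drawn earlier. With probability at least $e^{-sk}$ we therefore have $p_t(c_t)\ge\nu_t(c_t)+1/4$ for all $t$. On this event, Hoeffding's lemma gives
\[
\ln\nu_t\big(e^{\one_{c_t}/2}\big)+\ln p_t\big(e^{-\one_{c_t}/2}\big)\le\frac{\nu_t(c_t)-p_t(c_t)}2+\frac1{16}\le-\frac1{16}.
\]
The normalizing constants telescope, so $\nu_1(e^{F/2})\,p_1(e^{-F/2})\le e^{-k/16}\le\alpha^2/2$. Applying Markov's inequality to each factor,
\[
\nu_1(F\ge\theta-1)\;p_1(F\le\theta-1)\le\alpha^2/2.
\]
The first factor exceeds $\alpha/2$ by the choice of $\theta$. Hence $P(h\setminus c)\le p_1(F\le\theta-1)\le\alpha$.

One draw thus satisfies \eqref{eq:contain} with probability at least $e^{-sk}/|G|$. Let $L(\mu)$ consist of
\[
M=\big\lceil5e^{sk}\cdot e(V+1)(2e/\beta)^V\big\rceil
\]
independent draws. All of them fail with probability at most $e^{-5}<0.01$. Both $k$ and $\ln(1/\beta)$ are $O(\ln(1/\alpha))$, so Lemma~\ref{lem:vc} gives the bound on $\ln M$.
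\end{proof}

\subsection{A Private Synthetic Majority}

\begin{proof}[Proof of Lemma~\ref{lem:synth}]
The set $\cK$ is closed and convex. It contains a distribution of full support, namely the mixture of $\sigma$ with weight $1-\alpha$ and the uniform distribution with weight $\alpha$. The Pythagorean inequality \cite{Cs} states that the projection $\nu'$ of $\nu$ satisfies $\KL(P\|\nu')\le\KL(P\|\nu)$ for all $P\in\cK$. In particular, every $\mu_t$ is well defined and has full support.

Each example enters exactly one $\eps$-DP selection, and all other steps depend on it only through the result of that selection. The algorithm is therefore $\eps$-DP. The claim about the law of $L$ holds for each fixed $t$, and hence for the independent index $\tau$.

\emph{Stage 1.} By (F1) applied to $\hat B_0$, some candidate has score at least $-\alpha/3$. There are $|\X|^{O(V/\alpha^2)}$ candidates, and the score has sensitivity $1/|B_0|$. By Theorem~\ref{thm:em} and (F1), a batch of size $O(V\ln|\X|/(\eps\alpha^3))$ ensures that
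\[
\max_{h\in\cH}|\sigma(h)-P_0(h)|\le\alpha
\]
with probability at least $1-\alpha$. Condition on such a $\sigma$. Then $P_0\in\cK$, and $\mu_t(h)\le P_0(h)+2\alpha$ for all $t$ and $h$.

\emph{Stage 2.} Let $g_t=\max_{f\in L_t\cup\{0\}}(P_0(f)-\mu_t(f))$. The batch $B_t$ is independent of $(\mu_t,L_t)$. So the expected maximum of $|\hat B_t(f)-P_0(f)|$ over the list is $O(\sqrt{\ln M/|B_t|})$. Together with Theorem~\ref{thm:em}, this shows that batches of size $O(\ln M/(\eps\alpha^2))$ give
\begin{equation}\label{eq:select}
\E\big[P_0(f_t)-\mu_t(f_t)\big]\ge\E g_t-\alpha.
\end{equation}
By the Pythagorean inequality and Hoeffding's lemma,
\[
\KL(P_0\|\mu_t)-\KL(P_0\|\mu_{t+1})\ge\alpha P_0(f_t)-\ln\mu_t(e^{\alpha f_t})\ge\alpha\big(P_0(f_t)-\mu_t(f_t)\big)-\frac{\alpha^2}8.
\]
We sum over $t$, and use $\KL(P_0\|\mu_1)\le\ln|\X|$ and \eqref{eq:select}, to obtain
\[
\E g_\tau\le\alpha+\frac{\ln|\X|}{\alpha T}+\frac\alpha8\le3\alpha.
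\]
When Stage 1 succeeds, the gap is at most $g_\tau+2\alpha$. Otherwise it is at most $1$, and this case has probability at most $\alpha$. Hence $\E\,\gap\le6\alpha$. Adding the batch sizes gives the bound on $n_0$.
\end{proof}

\subsection{The Learner}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The majority is used only in Algorithm~\ref{alg}. The minority is used only in the final selection, whose score \eqref{eq:score} has sensitivity $2/n_1$. So the learner is $\eps$-DP.

Let $h^*$ maximize $J$ over $\cH$. By Lemma~\ref{lem:synth} and Markov's inequality, $\gap(\mu,L)\le100\alpha$ except with probability $0.06$. By Lemma~\ref{lem:boost}, except with probability $0.01$, some $c^*\in L$ satisfies \eqref{eq:contain} for $h^*$ and $P_1$. Fix such $\mu$, $L$ and $c^*$, which are independent of the minority sample. For the stated $n_1$, each of the following fails with probability at most $0.02$:
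\begin{enumerate}
\item $|\hat P_1(h)-P_1(h)|\le\alpha$ for all $h\in\cH$. This is (F1).
\item $P_1(h\setminus c)\le2\hat P_1(h\setminus c)+\alpha$ for all $h\in\cH$ and $c\in L$. This is (F3) with $\Pi(2n_1)\le M(2en_1/V)^V$. It needs $O((V\ln(1/\alpha)+\ln M)/\alpha)$ examples, which is within our bound by Lemma~\ref{lem:vc}.
\item $\hat P_1(h^*\setminus c^*)\le2\alpha$. This is Chebyshev's inequality.
\item $u(\hat c)\ge u(c^*)-\alpha$. This is Theorem~\ref{thm:em}.
\end{enumerate}
All of these events hold together with probability at least $0.85$. In that case, for every $c\in L$,
\[
u(c)\le\max_h\big[P_1(h)-P_1(h\setminus c)\big]+2\alpha-P_0(c)+100\alpha\le J(c)+102\alpha.
\]
On the other hand,
\[
u(c^*)\ge P_1(h^*)-\alpha-4\alpha-\mu(h^*)-\alpha\ge J(h^*)-106\alpha.
\]
Hence $J(\hat c)\ge J(h^*)-209\alpha$, and the excess error is at most $105\alpha$. Running the learner with $\alpha/105$ in place of $\alpha$ completes the proof.
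\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Let $L(\mu)$ consist of the functions $f_S(x)=\Pr[x\in\mathcal A_\mu(S)]$ for $S\in\X^{n_1}$, so that $\ln M=n_1\ln|\X|$. Run Algorithm~\ref{alg} and return $\hat c=\mathcal A_\mu(D_1)$. The majority is protected by Lemma~\ref{lem:synth} and post-processing, and the minority by the privacy of $\mathcal A_\mu$.

Given $\mu$ and $D_1$, we have $\E[P_0(\hat c)-\mu(\hat c)]=P_0(f_{D_1})-\mu(f_{D_1})\le\gap$. Replacing $\mu$ by $P_0$ therefore raises the expected error of $\hat c$ by at most $\gap/2$. It lowers the error of each $h\in\cH$ by at most $\gap/2$. The expected excess error is thus at most $\alpha+\E\,\gap\le7\alpha$.
\end{proof}

\section{Examples and Analysis}\label{app:examples}

\subsection{Linear Classifiers}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Fix $\mu$. The sets $h_v\setminus h_w$, for $v,w\in\mathbb R^D$, form a class of VC dimension $O(D)$. By the net theorem \cite{HW}, some $Z\subseteq\X$ of size $O(D^2\log D)$ meets every such set of $\mu$-mass greater than $1/(2D)$.

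Consider the arrangement of the hyperplanes $\langle\cdot,\phi(x)\rangle=0$ for $x\in Z$, together with the coordinate hyperplanes. It has $k=O(D^2\log D)$ hyperplanes and $k^{O(D)}$ relatively open faces. The closure of each face is a pointed cone. Choose a point $v_F$ in each nonzero face $F$.

Let $w\ne0$ lie in the face $F$. Move from $w$ in the direction $-v_F$ until reaching the boundary of $F$, and repeat in the face so reached. This writes $w$ as a nonnegative combination of points $v_{F_1},\dots,v_{F_l}$, where $F_1=F$ and each face lies in the boundary of the previous one. By inserting faces with coefficient zero, we may assume that the dimension drops by exactly one at each step. Then $l\le D$, and each face is determined by its predecessor and one of the $k$ hyperplanes. So there are $k^{O(D)}$ such chains.

For the chain of $w$, let $c=\bigcup_ih_{v_{F_i}}$. Since $w$ is a nonnegative combination of the $v_{F_i}$, we have $h_w\subseteq c$. Each $v_{F_i}$ lies in the closure of $F$, so $h_{v_{F_i}}\setminus h_w$ misses $Z$. Hence $\mu(c)\le\mu(h_w)+1/2$. If $P$ is rare with witness $h_w$, then $P(c)=1$ and $\mu(c)\le3/4$, so $c$ catches $P$. Choosing a chain uniformly shows that $v(\mu)\ge k^{-O(D)}$.
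\end{proof}

\subsection{Integer Lines}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}]
\emph{Large ratios.} The set $h_{(u,v)}$ is defined by $\frac12-(y-u-jv)^2>0$. This condition is linear in the six monomials of degree at most two in $(j,y)$. Lemma~\ref{lem:half} gives $s(\cH)=O(1)$, and \eqref{eq:main} gives the claim for $r\ge\ln|\X|$.

\emph{Upper bound for all ratios.} Let $\|\cdot\|$ denote distance to the nearest integer, let $\rho=10^{-3}$, and draw $\theta$ uniformly from $\mathbb R/\mathbb Z$. For $a,b$ in a $\rho/(K+1)$-net of $\mathbb R/\mathbb Z$, define
\[
c_{a,b}=\{(j,y)\in\X:\|\theta y-a-jb\|\le\rho\}.
\]
There are $O(K^2)$ such sets. Let $h=h_{(u,v)}$ be optimal, and take $a$ and $b$ nearest to $\theta u$ and $\theta v$. Then $h\subseteq c_{a,b}$. A point $(j,y)\notin h$ lies in $c_{a,b}$ only if $\|\theta(y-u-jv)\|\le2\rho$, which has probability $4\rho$. So $P_0(c_{a,b}\setminus h)\le40\rho$ with probability at least $0.9$. By Hoeffding's inequality and Theorem~\ref{thm:em}, selecting among these sets by empirical balanced error is $1/8$-accurate with $n_0=n_1=O(\log K/\eps)$.

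\emph{The hard distributions.} Set
\[
I=144K^{2r_0+2},\qquad q=K!,\qquad L=(K+1)^2qI,\qquad N=2(K+1)L^{I+1}.
\]
For $0\le i\le I+1$, define the box $B_i=q^i\cdot\{0,\dots,L^{I+1-i}-1\}^2$. Translating the uniform distribution on $B_i$ by a vector $y\in q^i\mathbb Z^2$ changes it by at most $\|y\|_1/(q^iL^{I+1-i})$ in total variation. This is at most $1/I$ whenever
\begin{equation}\label{eq:shift}
y\in q^i\mathbb Z^2\quad\text{and}\quad\|y\|_1\le(K+1)^2q^{i+1}L^{I-i}.
\end{equation}
Every $y\in B_{i'}$ with $i'>i$ satisfies \eqref{eq:shift}.

Draw $i\in\{1,\dots,I\}$, $w\in B_0$ and $z\in B_i$ uniformly. By the choice of $N$, the line $h_{w+z}$ has $K$ points in $\X$. Let $P_1$ be uniform on these points. Let $P_0$ be the average of $P_1$ over $z$, so that $P_0$ depends only on $(i,w)$. Within each column, $P_0$ gives every point conditional mass at most $1/L$. Hence $P_0(h_{w+z})\le1/L$, and a successful output must satisfy $J(\hat c)\ge1/2$.

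Fix $c\subseteq\X$. Write $\ell_j(u,v)=u+jv$, and let $f_j(x)=\one[(j,\ell_j(x))\in c]$ for $x\in\mathbb Z^2$. Then $P_1(c)=\frac1K\sum_jf_j(w+z)$, and $P_0(c)$ is its mean over $z$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr_z[J(c)\ge1/2]\le\frac1K+4\Gamma_c(i,w),
\end{equation}
where $\Gamma_c(i,w)$ is the average over $j\ne j'$ of $|\Cov_z(f_j(w+z),f_{j'}(w+z))|$.

\emph{The covariances are small at most scales.} We claim that, for every $c$,
\begin{equation}\label{eq:cov}
\E_{i,w}\Gamma_c(i,w)\le3/\sqrt I.
\end{equation}
We use an energy increment argument of the kind familiar from ergodic theory. Let $A_if(x)=\E_{z\in B_i}f(x+z)$, and fix $j\ne j'$. For $z'\in B_{i+1}$, put
\[
y=\frac{\ell_j(z')}{j-j'}\cdot(-j',1).
\]
Then $\ell_j(y)=\ell_j(z')$ and $\ell_{j'}(y)=0$. Since $j-j'$ divides $q$, the vector $y$ satisfies \eqref{eq:shift}. Translating $z$ by $y$ and averaging over $z'$ gives
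\[
\big|\E_z[(f_jf_{j'})(w+z)]-\E_z[(A_{i+1}f_j\cdot f_{j'})(w+z)]\big|\le1/I.
\]
Translating by $z'$ itself gives $|A_iA_{i+1}f_j-A_if_j|\le1/I$ everywhere. By the Cauchy--Schwarz inequality, it follows that
\[
|\Cov_z(f_j(w+z),f_{j'}(w+z))|\le\frac{\sigma_{i,w}}2+\frac2I,\qquad\text{where }\sigma_{i,w}^2=\Var_z\big(A_{i+1}f_j(w+z)\big).
\]
Let $e_i=\E_w(A_if_j(w))^2\in[0,1]$. The laws of $w+z$ and $w$ are within $1/I$ in total variation, so
\[
\E_w\sigma_{i,w}^2=\E_{w,z}(A_{i+1}f_j(w+z))^2-\E_w(A_iA_{i+1}f_j(w))^2\le e_{i+1}-e_i+\frac3I.
\]
Averaging over $i$ gives $\E\sigma_{i,w}^2\le4/I$. The expected absolute covariance is therefore at most $1/\sqrt I+2/I$, which proves \eqref{eq:cov}.

\emph{Using privacy.} Consider an $\eps$-DP, $1/8$-accurate learner. Let $Q_{i,w}$ be its output law when $D_0\sim P_0^{n_0}$ and $D_1$ is one fixed sample. Let $Q$ be its output law when $D_0$ is fixed as well. By group privacy, the true output law is at most $e^{\eps n_1}Q_{i,w}$, and $Q_{i,w}\le e^{\eps n_0}Q$. We average the success probability over $z$ using \eqref{eq:cheb}, and then over $(i,w)$ using \eqref{eq:cov}:
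\[
\frac34\le e^{\eps n_1}\,\E_{i,w}\E_{c\sim Q_{i,w}}\Big[\frac1K+4\Gamma_c(i,w)\Big]\le e^{\eps n_1}\Big(\frac1K+\frac{12e^{\eps n_0}}{\sqrt I}\Big).
\]
Suppose that $n_0\le r_0n_1$ and $\eps n_1<\ln(3K/8)$. Then $e^{\eps n_0}\le K^{r_0}$, and the right side is less than $\frac{3K}8\cdot\frac2K=\frac34$. This is a contradiction. Hence $m_\cH(r)\ge\ln(3K/8)/\eps=\Omega(\log K/\eps)$ for all $r\le r_0$.
\end{proof}

\end{document}
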